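# A Two-Sided Error Decomposition for Accuracy Disparity in Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

A regression model can be much less accurate on one demographic group than on another. Chi et al. (2021) bound this gap by the total variation distance between the groups' label distributions plus a discrepancy conditioned on the label. We show that their inequality fails as stated and give sharp corrected forms. These corrections, like later valid bounds of the same type, can be vacuous even when every predictor is perfectly fair. We therefore prove a new decomposition, whose label term involves only two moments and whose conditional term uses a single random bit drawn from the label. It has a converse: for every distribution and representation, it determines the largest gap among downstream predictors within a factor of five, and all its coefficients are optimal. Finally, the loss $|\hat y-y|^p$ admits such a two-sided decomposition if and only if $p$ is an even integer. For squared loss, the bit is the only possible conditioning variable, up to further noise.

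## 1 Introduction

Predictions of medical costs, income and academic performance inform decisions about people, so it matters whether their errors fall evenly across groups. Error decomposition theorems explain an uneven outcome by two terms. One is fixed by the label distributions, and the other can be reduced by learning a suitable representation.

For labels and predictions in $[-M,M]$, the main theorem of Chi et al. (2021) asserts that the squared-error gap of $\hat Y=h(X)$ satisfies

$$
\Delta_{\rm Err}(h)\le 8M^2 d_{\rm TV}(\mathcal D_0(Y),\mathcal D_1(Y))+3M\min_{a}\mathbb E_{y\sim\mathcal D_a}\big|\mathbb E_{\mathcal D_0^y}\hat Y-\mathbb E_{\mathcal D_1^y}\hat Y\big|. \tag{1}
$$

Here $\mathcal D_a$ is the distribution of group $a$, and $\mathcal D_a^y$ conditions further on $Y=y$. The closest later result we know is due to Luo and Ren (2024). For squared loss and a predictor built on a representation $Z$, it reads

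$$
\Delta_{\rm Err}(h)\le 8M^2\Big[d_{\rm TV}(\mathcal D_0(Y),\mathcal D_1(Y))+\min_a\mathbb E_{y\sim \mathcal D_a}d_{\rm TV}(\mathcal D_0^y(Z),\mathcal D_1^y(Z))\Big]. \tag{2}
$$

Either term in (2) can take its largest value while no predictor has any gap (Example 3.1). A large term therefore need not indicate a source of disparity. We seek a decomposition in which it always does.

**Our Contributions.**

1. We give a counterexample to (1) and prove sharp replacements (Theorem 3.1).
2. We prove a decomposition with a matching lower bound on every instance (Theorem 3.2). It replaces total variation between labels by two moment differences, and a continuum of conditional discrepancies by two. Its joint form always improves on (2), with coefficients $5$ and $4$ in place of $8$ and $8$ (Theorem 3.3).
3. We determine all power losses and conditioning variables for which a two-sided decomposition exists (Theorem 3.4).
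4. We derive an adversarial objective whose optimum minimizes the worst downstream gap, and a dimension-free estimate of the bound.

## 2 Preliminaries

**Notation.** Let $\mathcal D$ be a distribution of an input $X$, a real label $Y$ and a group $A\in\{0,1\}$, with $\alpha=\mathcal D(A=0)\in(0,1)$. All spaces are standard Borel. We write $\mathbb E_a$ for expectation under $\mathcal D_a$, $g_\sharp$ for pushforward, $W_1$ for the Wasserstein distance, and $\delta_y$ for a point mass. The total variation norm is $\|\cdot\|$, so $d_{\rm TV}(P,P')=\frac12\|P-P'\|$. The moment differences are
$$\gamma_k=\mathbb E_0Y^k-\mathbb E_1Y^k .$$

**Assumption 2.1.** Predictors take values in $[-M,M]$. Unless stated otherwise, so does $Y$.

**Problem Setup.** Let ${\rm Err}_a(h)=\mathbb E_a(h(X)-Y)^2$. The error gaps of a predictor and of a class are
$$\Delta_{\rm Err}(h)=|{\rm Err}_0(h)-{\rm Err}_1(h)|,\qquad \Delta_{\rm Err}(\mathcal H)=\sup_{h\in\mathcal H}\Delta_{\rm Err}(h).$$

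**Definition 2.1.** A nonempty class $\mathcal H$ is *contraction-closed* if $\phi\circ h\in\mathcal H$ for all $h\in\mathcal H$ and all 1-Lipschitz $\phi:[-M,M]\to[-M,M]$. We set
$$\mathcal H^\circ=\{f\in\mathcal H:\|f\|_\infty\le M/2\},\qquad d_{\mathcal H}(P,P')=\sup_{f\in\mathcal H^\circ}|\mathbb E_Pf-\mathbb E_{P'}f|.$$

Three examples cover the usual settings:

- The class $\mathcal H_g$ of all measurable predictors on $Z=g(X)$ has $d_{\mathcal H}(P,P')=M\,d_{\rm TV}(g_\sharp P,g_\sharp P')$.
- The $L$-Lipschitz predictors on $Z$ have $d_{\mathcal H}(P,P')\le L\,W_1(g_\sharp P,g_\sharp P')$.
- Any single predictor $h$ belongs to the class $\langle h\rangle$ of its contractions $\phi\circ h$, which has $d_{\mathcal H}(P,P')\le W_1(h_\sharp P,h_\sharp P')$.

**Definition 2.2.** A *label summary* is a variable $S$ drawn from a Markov kernel $Q(Y,\cdot)$, independently of $(X,A)$ given $Y$. Let $\tau_S=d_{\rm TV}(\mathcal D_0(S),\mathcal D_1(S))$. Let $\lambda_S=\mathcal D_0(S)\wedge\mathcal D_1(S)$ be the common part of the two laws, which has mass $1-\tau_S$. The *conditional discrepancy* is
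$$\Omega_S(\mathcal H)=\int d_{\mathcal H}\big(\mathcal D_0(X\mid S=s),\mathcal D_1(X\mid S=s)\big)\,d\lambda_S(s),$$
read as an upper integral if necessary.

Taking $S=Y$ gives the conditioning in (1) and (2). Since $\lambda_Y\le\mathcal D_a(Y)$ for both groups, integrating against $\lambda_Y$ gives at most the minimum over $a$ used there.

## 3 Main Results

We begin with decompositions that condition on the label, then give the two-sided theorem and determine how far it extends. The consequences for algorithms follow. All proofs are in Appendix A.

### 3.1 Bounds on the Accuracy Disparity Gap

Inequality (1) is false. Let $Y$ be independent of $(X,A)$. Let $\hat Y$ be uniform on $\{\pm M\}$ in group 0 and equal to $0$ in group 1. The right side of (1) is zero, but the gap is $M^2$.

To correct it, define
$$m_k=\int\big|\mathbb E_{\mathcal D_0^y}\hat Y^k-\mathbb E_{\mathcal D_1^y}\hat Y^k\big|\,d\lambda_Y(y),\qquad w=\int W_1(h_\sharp\mathcal D_0^y,h_\sharp\mathcal D_1^y)\,d\lambda_Y(y).$$

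**Theorem 3.1.** Write $\tau=\tau_Y$.

(a) Every predictor satisfies
$$\Delta_{\rm Err}(h)\le 4M^2\tau+2Mm_1+m_2\le M^2+3M^2\tau+2Mm_1.$$
Equality throughout is attained for every $\tau<1$ and $m_1\in[0,M(1-\tau)]$.

(b) If $\tau<1$, every predictor satisfies
$$\Delta_{\rm Err}(h)\le4M^2\tau+4Mw-\frac{w^2}{1-\tau}.$$
Equality is attained for every $\tau<1$ and $w\in[0,2M(1-\tau)]$.

(c) For every pair of label marginals, there are a distribution with $X\perp A\mid Y$ and a predictor whose gap is at least $M^2\tau$.

**Remark.** The published proof of (1) takes $\sup h$ out of an integral against a signed measure, in effect assuming $m_2\le Mm_1$. Whenever that assumption holds, part (a) gives (1) with $8M^2$ halved. Part (c) shows that any bound whose second term vanishes when $X\perp A\mid Y$ must pay for the total variation between labels.

To obtain a smaller label term, we change the conditioning variable. Define the *rounded label* $B\in\{\pm M\}$ and the *moment gap* $\Lambda$ by
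$$\Pr(B=\pm M\mid Y)=\frac{M\pm Y}{2M},\qquad \Lambda=|\gamma_2|+2M|\gamma_1|.$$

**Theorem 3.2 (Two-sided error decomposition).** For every distribution and every contraction-closed class $\mathcal H$,
$$
\boxed{\ \max\{\Lambda,\ M\,\Omega_B(\mathcal H)\}\ \le\ \Delta_{\rm Err}(\mathcal H)\ \le\ \Lambda+4M\,\Omega_B(\mathcal H).\ }
$$
None of the four coefficients can be improved. In particular, every predictor $h$ satisfies
$$\Delta_{\rm Err}(h)\le\Lambda+4M\sum_{b=\pm M}\lambda_B(b)\,W_1\big(\mathcal D_0(\hat Y\mid B=b),\mathcal D_1(\hat Y\mid B=b)\big).$$

**Remark.** The moment gap is exactly the largest gap of a constant predictor. It is thus the smallest possible label term for each pair of label marginals, among all bounds whose second term vanishes on constants. For $|c|\le M$, the function $(y-c)^2$ is $4M$-Lipschitz with values in $[0,4M^2]$, so
$$\Lambda\le\min\{4M^2\tau_Y,\ 4M\,W_1(\mathcal D_0(Y),\mathcal D_1(Y))\}.$$
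Chi et al. observed that constant predictors are fair when two label moments agree. Theorem 3.2 contains that observation as a special case.

The theorem also has a joint form, which needs neither conditioning nor sampling of $B$. Put
$$J=\sum_{\pm}\ \sup_{f\in\mathcal H^\circ}\Big|(\mathbb E_0-\mathbb E_1)\Big[\frac{M\pm Y}{2M}f(X)\Big]\Big|,\qquad U=|\gamma_2|+4MJ.$$

**Theorem 3.3.** Let $\mathcal H$ be contraction-closed.

(a) We have $U/5\le\Delta_{\rm Err}(\mathcal H)\le U$. For $\mathcal H=\mathcal H_g$, the lower bound improves to $|\gamma_2|+MJ$, which is at least $U/4$. These statements also hold for unbounded labels with $\mathbb EY^2<\infty$.

(b) Under Assumption 2.1,
$$U\le\min\{\Lambda+4M\Omega_B(\mathcal H),\ \ 5M^2\tau_Y+4M\Omega_Y(\mathcal H)\}.$$

By (b), the value of $U$ for $\mathcal H_g$ is always at most $5/8$ of the right side of (2). The improvement can be much larger.

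**Example 3.1.** Let $X=(X_1,X_2)$ be uniform on $\{\pm M/2\}\times\{0,1\}$ and independent of $A$. Take $Z=X$, $\mathcal H=\mathcal H_g$ and $Y=X_1+\epsilon N$, where $0<\epsilon\le M/8$. Consider two noise models.

- The noise is independent of $X$ within each group. It is a uniform sign in group 0. In group 1 it equals $2$ with probability $1/5$ and $-1/2$ otherwise. Then $\tau_Y=1$.
- The noise is an independent uniform sign times $\mathbb 1\{X_2=A\}$. Then $\tau_Y=0$, but given $Y$ the two groups have opposite values of $X_2$. Hence $\Omega_Y=M$.

In both models ${\rm Err}_a(h)=\mathbb E(h(X)-X_1)^2+\epsilon^2\mathbb E_aN^2$ does not depend on $a$. Every predictor has gap zero, so $\Lambda=\Omega_B=U=0$. The right side of (2) is at least $8M^2$.

**Geometric Interpretation.** The points $({\rm Err}_0(h),{\rm Err}_1(h))$, $h\in\mathcal H$, lie in a band around the diagonal. Our theorems determine the width of the narrowest such band up to a constant. The lower bound necessarily concerns the class, since the two errors of one predictor can agree by cancellation. The result can also be localized near a fitted model $h_0$. Applying Theorem 3.3(a) to the label $Y-h_0(X)$, with a radius $\rho$ in place of $M$, determines the largest gap over perturbations of $h_0$ of size at most $\rho$, up to the same factors.

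We next ask whether other summaries or other losses allow such a converse. For $p>0$, let
$$\Delta_p=\sup_h\big|(\mathbb E_0-\mathbb E_1)|h(X)-Y|^p\big|,$$
where $h$ ranges over all measurable predictors, and compute $\Omega_S$ for this class. Call $Q$ *faithful for $p$* if there are constants $0<c\le C<\infty$ such that $c\,\Omega_S\le\Delta_p\le C\,\Omega_S$ for every distribution with $\mathcal D_0(Y)=\mathcal D_1(Y)$. Faithfulness is necessary for any two-sided decomposition into $\Omega_S$ and a label term that vanishes at equal marginals.

**Theorem 3.4.**

(a) If $p$ is not an even integer, no label summary is faithful for $p$, even one with infinitely many values.

(b) If $p$ is even, $Q$ is faithful if and only if the functions $y\mapsto Q(y,E)$, over events $E$, span exactly the polynomials of degree less than $p$. In that case every distribution satisfies
$$\Delta_p\asymp\sum_{k=1}^p|\gamma_k|+\Omega_S,$$
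with constants depending only on $p$, $M$ and $Q$.

(c) For even $p$, the smallest faithful summary has $p$ values, and $S\sim{\rm Binomial}(p-1,\frac{M+Y}{2M})$ is one. For $p=2$, every faithful summary is obtained by passing $B$ through a Markov kernel.

### 3.2 Algorithm Design

The discriminator of Chi et al. sees $(Z,Y)$. Theorem 3.2 suggests showing it $(Z,B)$ instead. With cross-entropy loss, the alignment game becomes
$$\max_g\min_f\ {\rm CE}_{\mathcal D}\big(A\,\|\,f(g(X),B)\big). \tag{3}$$
For an unrestricted discriminator, the inner minimum is $H(A\mid Z,B)=H(A\mid B)-I(A;Z\mid B)$, measured in nats.

**Proposition 3.1.** Every representation $Z=g(X)$ satisfies
$$\Lambda\le\Delta_{\rm Err}(\mathcal H_g)\le\Lambda+M^2\sqrt{\frac{8\,I(A;Z\mid B)}{\alpha(1-\alpha)}}.$$

**Game-Theoretic Interpretation.** Every optimal encoder in (3) has $I(A;Z\mid B)=0$. Its worst downstream gap is therefore $\Lambda$, the minimum over all representations. Against a discriminator that sees $Y$, an optimal encoder can leave a gap of $M^2\tau_Y$ even when $\Lambda=0$, by Theorem 3.1(c). Alignment can cost accuracy, so in training (3) should be combined with the regression loss.

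The bound can also be estimated without assumptions on the input dimension or on densities.

**Proposition 3.2.** Fix $h$ and let $\mathcal H=\langle h\rangle$. Let $\hat U$ be $U$ computed from $n$ independent samples per group. With probability at least $1-\beta$,
$$|\hat U-U|\le M^2\,\frac{21+5\sqrt{\log(1/\beta)}}{\sqrt n}.$$

## 4 Related Work

**Algorithmic Fairness.** Zhao and Gordon (2019) and Zhao et al. (2020) prove error decompositions for binary classifiers. The latter separate base rates from violations of equalized odds, and Tachet des Combes et al. (2020) give a multiclass version. Theorem 3.1 uses the same splitting idea. Its contribution is the correction and the exact constants.

**Fair Regression.** The problem and the label-plus-conditional form of the bound come from Chi et al. (2021). Zhao (2021) bounds the absolute-error gap of Lipschitz predictors by a Wasserstein distance between the groups. In domain adaptation, Luo and Ren (2024) and Yang et al. (2024) treat continuous labels by conditioning on $Y$. Example 3.1 shows that the resulting discrepancy cannot bound the squared-error gap from below.

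**Fair Representation.** Giving labels to an adversary is an established technique (Madras et al., 2018). The quantity $\Delta_{\rm Err}(\mathcal H)$ is the $\mathcal Y$-discrepancy of Mohri and Muñoz Medina (2012), which Awasthi et al. (2023) bound from above by expanding the square. Unbiased rounding to a bit is a standard device (e.g., Agrawal and Goyal, 2012), and Gopalan et al. (2024) study sufficient statistics of the label for regression losses. The last step in the proof of Theorem 3.4(a) is the classical argument that the spaces $\ell_\infty^n$ do not embed uniformly into $L_1$ (see Albiac and Kalton, 2006). To our knowledge, the two-sided decomposition and the classification are new.

## 5 Conclusion

Under squared loss, the worst accuracy disparity that a representation permits is determined, up to a small constant, by two label moments and by the alignment of the groups given one random bit. Among power losses, exactly the even powers admit a description of this kind. Our results are theoretical, and the accuracy cost of (3) on real data remains to be measured.

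## Appendix A: Missing Proofs

After rescaling, we may take $M=1$. Write $G(h)={\rm Err}_0(h)-{\rm Err}_1(h)$ for the signed gap, and set ${\rm sgn}(0)=1$.

**Lemma A.1.** If $F(X,Y)$ takes values in an interval of length $R$, then
$$|(\mathbb E_0-\mathbb E_1)F|\le R\tau_Y+\int|\mathbb E_{\mathcal D_0^y}F-\mathbb E_{\mathcal D_1^y}F|\,d\lambda_Y(y).$$

*Proof.* Split $\mathcal D_a(Y)$ into $\lambda_Y$ and a nonnegative remainder of mass $\tau_Y$. The common part contributes at most the integral. The contributions of the two remainders lie in a common interval of length $R\tau_Y$. ∎

### Proof of Theorem 3.1

Apply Lemma A.1 to the squared loss, with $R=4$. Let $e_a(y)$ be the error under $\mathcal D_a^y$. Expanding the square gives $\int|e_0-e_1|\,d\lambda_Y\le m_2+2m_1$. Since $m_2\le1-\tau$, the inequalities in (a) follow.

For (b), let $\varphi(t)=4t-t^2$. If $u,v,y\in[-1,1]$, then $|u+v|\le2-|u-v|$, and so
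$$|(u-y)^2-(v-y)^2|=|u-v|\,|u+v-2y|\le\varphi(|u-v|).$$
An optimal coupling and the concavity of $\varphi$ give $|e_0(y)-e_1(y)|\le\varphi(W_1(h_\sharp\mathcal D_0^y,h_\sharp\mathcal D_1^y))$. By Jensen's inequality, the integral against $\lambda_Y$ is at most $(1-\tau)\varphi(w/(1-\tau))$, which proves the bound.

For equality, take $h(x)=x$. With probability $\tau$, let $(X,Y)=(-1,1)$ in group 0 and $(X,Y)=(0,0)$ in group 1. This contributes $4\tau$ to $G$. With the remaining probability, let $Y=-1$ in both groups and choose $X$ as follows.

- For (a), let $X\in\{\pm1\}$ have mean $t=m_1/(1-\tau)$ in group 0, and let $X=0$ in group 1. Then $e_0(-1)-e_1(-1)=1+2t$.
- For (b), let $X=1$ in group 0 and $X=1-t$ in group 1, where $t=w/(1-\tau)$. Then $e_0(-1)-e_1(-1)=\varphi(t)$.

For (c), take $X=Y$. Choose a set $E$ that carries $\mathcal D_0(Y)-\lambda_Y$ and is null for $\mathcal D_1(Y)-\lambda_Y$. Let $h(y)=-{\rm sgn}(y)$ on $E$ and $h(y)=y$ elsewhere. Then
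$$G(h)=\int(1+|y|)^2\,d(\mathcal D_0(Y)-\lambda_Y)\ge\tau. \qquad ∎$$

### Proof of Theorems 3.2 and 3.3

Write $\Gamma=\Delta_{\rm Err}(\mathcal H)$, and define the linear functionals
$$s(f)=(\mathbb E_0-\mathbb E_1)f(X),\qquad r(f)=(\mathbb E_0-\mathbb E_1)[Yf(X)],\qquad\sigma_\pm=\tfrac12(s\pm r).$$
Then $s(1)=0$, $r(1)=\gamma_1$, $J=\sum_\pm\sup_{f\in\mathcal H^\circ}|\sigma_\pm(f)|$, and
$$G(h)=\gamma_2+s(h^2)-2r(h). \tag{4}$$
Steps 1–3 require only $\mathbb EY^2<\infty$.

*Step 1: upper bound.* The maps $\phi_\pm(u)=(u\mp1)^2/4-1/2$ are 1-Lipschitz from $[-1,1]$ to $[-\frac12,\frac12]$. Hence $\phi_\pm\circ h\in\mathcal H^\circ$ for $h\in\mathcal H$. By (4) and $s(1)=0$,
$$G(h)=\gamma_2+4\sigma_+(\phi_+\circ h)+4\sigma_-(\phi_-\circ h).$$
Therefore $\Gamma\le U$.

*Step 2: lower bound.* The class contains every constant $c\in[-1,1]$, and $G(c)=\gamma_2-2c\gamma_1$. The largest gap among constants is thus $\Lambda$, so $\Gamma\ge\Lambda$.

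Fix $f\in\mathcal H^\circ$. For $\xi,\eta\in\{\pm1\}$, the predictor $h_{\xi,\eta}=\xi(\frac12+\eta f)$ belongs to $\mathcal H$. Indeed, it is obtained from $f$ by clipping to $[-\frac12,\frac12]$ and applying an isometry. By (4),
$$G(h_{\xi,\eta})=\gamma_2+s(f^2)+\eta\,s(f)-\xi\,\gamma_1-2\xi\eta\,r(f).$$
Let $\xi,\eta$ be independent uniform signs. For any two distinct characters $\chi,\chi'\in\{\eta,\xi,\xi\eta\}$, we have $\mathbb E|{\pm\chi}\pm\chi'|=1$. Multiply the last display by $\pm\chi\pm\chi'$, average, and use $|G|\le\Gamma$. With suitable signs, this gives
$$|s(f)|+2|r(f)|\le\Gamma,\qquad|s(f)|+|\gamma_1|\le\Gamma.$$
Averaging the two inequalities yields $2|\sigma_\pm(f)|\le|s(f)|+|r(f)|\le\Gamma-|\gamma_1|/2$. Taking suprema over $f$,
$$J+|\gamma_1|/2\le\Gamma. \tag{5}$$
Since also $|\gamma_2|\le\Gamma$, we obtain $U\le5\Gamma$.

*Step 3: the class $\mathcal H_g$.* View $s$ and $r$ as signed measures on the representation space, with densities $s(z)$ and $r(z)$ relative to $\mu=\mathcal D_0(Z)+\mathcal D_1(Z)$. Then
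$$J=\tfrac12(\|\sigma_+\|+\|\sigma_-\|)=\tfrac12\int\max\{|s|,|r|\}\,d\mu.$$
Exchange the groups if necessary so that $\gamma_2\ge0$. Set $h(z)=0$ where $s(z)\le-|r(z)|$, and $h(z)=-{\rm sgn}(r(z))$ elsewhere. Since $\int s\,d\mu=0$,
$$G(h)=\gamma_2+\int\big[s\,(h^2-\tfrac12)-2rh\big]\,d\mu.$$
On the first set the integrand equals $|s|/2$. On the second it equals $s/2+2|r|$, with $s>-|r|$. In both cases it is at least $\frac12\max\{|s|,|r|\}$. Hence $\Gamma\ge|\gamma_2|+J$, which completes Theorem 3.3(a).

*Step 4: conditioning on $B$.* For $b=\pm1$, let $\pi_a^b=\mathcal D_a(B=b)$ and $K_a^b=\mathcal D_a(X\mid B=b)$, chosen arbitrarily if $\pi_a^b=0$. Then
$$\sigma_b=\pi_0^bK_0^b-\pi_1^bK_1^b=\lambda_B(b)(K_0^b-K_1^b)+(\pi_0^b-\pi_1^b)K_{a^*}^b,$$
where $a^*$ maximizes $\pi_a^b$. As $|\pi_0^b-\pi_1^b|=|\gamma_1|/2$, the last term has absolute value at most $|\gamma_1|/4$ on $\mathcal H^\circ$. Taking suprema and summing over $b$ gives
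$$|J-\Omega_B|\le|\gamma_1|/2.$$
Hence $U\le\Lambda+4\Omega_B$, and (5) gives $\Omega_B\le\Gamma$. With Steps 1 and 2, this proves the inequalities of Theorem 3.2. The bound for one predictor follows by taking $\mathcal H=\langle h\rangle$.

*Step 5: comparison with conditioning on $Y$.* Since $\mathcal H^\circ$ is closed under negation,
$$J=\sup_{f_+,f_-\in\mathcal H^\circ}(\mathbb E_0-\mathbb E_1)\Big[\frac{1+Y}2f_+(X)+\frac{1-Y}2f_-(X)\Big]. \tag{6}$$
The bracket lies in $[-\frac12,\frac12]$. For fixed $Y=y$, it is a convex combination of two members of $\mathcal H^\circ$. Lemma A.1 therefore gives $J\le\tau_Y+\Omega_Y$. Together with $|\gamma_2|\le\tau_Y$, this completes Theorem 3.3(b).

*Step 6: optimality.* For the class of constants, $\Omega_B=0$ and $\Gamma=\Lambda$, so both coefficients of $\Lambda$ are optimal. Now take $X=A$, all measurable predictors, and a constant label. Then $\Lambda=0$ and $\Omega_B=J=1$. We have $\Gamma=4$ if $Y\equiv1$, and $\Gamma=1$ if $Y\equiv0$. So both coefficients of $\Omega_B$ are optimal, as is the factor four in Theorem 3.3(a). ∎

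### Proof of Theorem 3.4

Let $T=d_{\rm TV}(\mathcal D_0(X,S),\mathcal D_1(X,S))$. Split each $\mathcal D_a(S)$ into $\lambda_S$ and a remainder. The two joint measures built on $\lambda_S$ differ by $2\Omega_S$ in norm, and each remainder has mass $\tau_S$. Hence
$$|T-\Omega_S|\le\tau_S\le T. \tag{7}$$

*Step 1: a necessary condition.* For a finitely supported signed measure $\nu$ on $[-1,1]$, define
$$L\nu(u)=\int|u-y|^p\,d\nu(y),\qquad Q\nu=\int Q(y,\cdot)\,d\nu(y).$$
Let ${\rm osc}$ denote maximum minus minimum over $[-1,1]$. Given $\nu=\nu^+-\nu^-\ne0$ in Jordan form, take $X\in\{0,1\}$ and
$$\mathcal D_0=\frac{\delta_0\otimes\nu^++\delta_1\otimes\nu^-}{\|\nu\|},\qquad\mathcal D_1=\frac{\delta_0\otimes\nu^-+\delta_1\otimes\nu^+}{\|\nu\|}.$$
The label marginals agree, and the signed gap of $h$ is $[L\nu(h(0))-L\nu(h(1))]/\|\nu\|$. Thus $\Delta_p={\rm osc}(L\nu)/\|\nu\|$ and $\Omega_S=T=\|Q\nu\|/\|\nu\|$. A faithful $Q$ must therefore satisfy
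$$c\|Q\nu\|\le{\rm osc}(L\nu)\le C\|Q\nu\|\quad\text{for all finitely supported }\nu. \tag{8}$$

*Step 2: proof of (a).* Fix an integer $k>p$ and let
$$F(x)=\sum_{j=0}^k(-1)^j\binom kj|x-j|^p.$$
This function is continuous. By the mean value theorem for finite differences, $F(x)=O(|x|^{p-k})$, which tends to zero as $|x|\to\infty$. Near $0$, the terms with $j\ge1$ are infinitely differentiable, whereas $|x|^p$ is not, because $p$ is not even. So $F\not\equiv0$, and $\kappa=\max|F|$ is positive and attained.

Fix distinct points $y_1,\dots,y_n\in(-1,1)$. For small $\epsilon>0$, put
$$\nu_i=\epsilon^{-p}\sum_{j=0}^k(-1)^j\binom kj\delta_{y_i+j\epsilon},\qquad\text{so that}\qquad L\nu_i(u)=F\Big(\frac{u-y_i}\epsilon\Big).$$
Choose disjoint neighborhoods of the $y_i$ inside $(-1,1)$. For sufficiently small $\epsilon$, each $|L\nu_i|$ attains $\kappa$ in its own neighborhood and is at most $\kappa/(2n)$ outside it. Consequently ${\rm osc}(L\nu_i)\ge\kappa/2$ for each $i$, while ${\rm osc}(\sum_i\xi_iL\nu_i)\le4\kappa$ for all signs $\xi_i$.

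For independent uniform signs, the Khintchine and Cauchy–Schwarz inequalities give
$$\mathbb E\Big|\sum_i\xi_ia_i\Big|\ge\Big(\frac13\sum_ia_i^2\Big)^{1/2}\ge\frac{\sum_i|a_i|}{\sqrt{3n}}.$$
Apply this pointwise to the densities of the $Q\nu_i$ relative to a common dominating measure, and integrate. Using both sides of (8),
$$\frac{4\kappa}c\ge\mathbb E\Big\|\sum_i\xi_iQ\nu_i\Big\|\ge\frac{\sum_i\|Q\nu_i\|}{\sqrt{3n}}\ge\frac{\kappa\sqrt n}{2\sqrt3\,C}.$$
This fails for large $n$.

*Step 3: necessity in (b).* Let $p$ be even. Let $\Pi$ be the space of polynomials of degree less than $p$, and let $V$ be the span of the functions $Q(\cdot,E)$. By the binomial expansion, $L\nu$ is constant exactly when $\nu$ annihilates $\Pi$. So by (8), $\Pi$ and $V$ have the same finitely supported annihilators.

Take distinct nodes $t_1,\dots,t_p\in[-1,1]$ with Lagrange basis $l_1,\dots,l_p$. For each $y$, the measure $\delta_y-\sum_il_i(y)\delta_{t_i}$ annihilates $\Pi$. Therefore
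$$Q(y,\cdot)=\sum_il_i(y)\,Q(t_i,\cdot), \tag{9}$$
and $V\subseteq\Pi$. If the inclusion were strict, some nonzero functional on $\Pi$ would vanish on $V$. Every functional on $\Pi$ is a combination of evaluations at the nodes, so the annihilators would differ. Hence $V=\Pi$.

*Step 4: sufficiency in (b).* Suppose $V=\Pi$. Then (9) holds by interpolation, so $Q(y,\cdot)=\sum_{j=0}^{p-1}y^jq_j$ for finite signed measures $q_j$. They are linearly independent because $\dim V=p$.

For an arbitrary $\mathcal D$, let $\mu=\mathcal D_0(X)+\mathcal D_1(X)$. Let $v_j(x)$ be the $\mu$-density of $E\mapsto(\mathbb E_0-\mathbb E_1)[Y^j\mathbb 1_E(X)]$. For $v\in\mathbb R^p$, define
$$P_v(u)=\sum_{j=0}^{p-1}(-1)^j\binom pjv_ju^{p-j}.$$
The signed gap of $h$ is $\gamma_p+\int P_{v(x)}(h(x))\,d\mu(x)$. Its supremum and infimum over $h$ differ by
$$R=\int{\rm osc}(P_{v(x)})\,d\mu(x).$$
To see this, optimize $h(x)$ pointwise over increasingly fine finite grids and use dominated convergence. Since $P_v(0)=0$, it follows that
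$$\max\{|\gamma_p|,R/2\}\le\Delta_p\le|\gamma_p|+R.$$
On the other hand, with $\gamma_0=0$,
$$T=\frac12\int\Big\|\sum_{j<p}v_j(x)q_j\Big\|\,d\mu(x),\qquad\tau_S=\frac12\Big\|\sum_{j<p}\gamma_jq_j\Big\|.$$
Both $v\mapsto{\rm osc}(P_v)$ and $v\mapsto\|\sum_jv_jq_j\|$ are norms on $\mathbb R^p$. Equivalence of norms gives $R\asymp T$ and $\tau_S\asymp\sum_{j<p}|\gamma_j|$. By (7), $T\asymp\tau_S+\Omega_S$. This proves the decomposition in (b), and faithfulness follows.

*Step 5: proof of (c).* A faithful summary has at least $\dim V=p$ values. The binomial probabilities form the Bernstein basis of $\Pi$, so the stated summary is faithful. For $p=2$, equation (9) with nodes $\pm1$ reads
$$Q(y,\cdot)=\frac{1+y}2Q(1,\cdot)+\frac{1-y}2Q(-1,\cdot).$$
This is the law obtained by drawing $B$ and then sampling from $Q(B,\cdot)$. ∎

### Proof of Proposition 3.1

Use $\pi_a^b$ and $K_a^b$ as above. For each $b$ of positive probability, let $t_b=d_{\rm TV}(g_\sharp K_0^b,g_\sharp K_1^b)$ and $\theta_b=\mathcal D(A=0\mid B=b)$. The two conditional laws of $Z$ are at total variation distances $(1-\theta_b)t_b$ and $\theta_bt_b$ from their mixture. Pinsker's inequality therefore gives
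$$I(A;Z\mid B=b)\ge2\theta_b(1-\theta_b)t_b^2.$$
Moreover,
$$\mathcal D(B=b)\,\theta_b(1-\theta_b)=\frac{\alpha(1-\alpha)\pi_0^b\pi_1^b}{\alpha\pi_0^b+(1-\alpha)\pi_1^b}\ge\alpha(1-\alpha)\lambda_B(b).$$
Summing over $b$ and applying Cauchy–Schwarz yields $I(A;Z\mid B)\ge2\alpha(1-\alpha)\,\Omega_B(\mathcal H_g)^2$. Theorem 3.2 completes the proof. ∎

### Proof of Proposition 3.2

After clipping, each $f\in\langle h\rangle^\circ$ has the form $\phi\circ h$ with $\phi$ 1-Lipschitz and $|\phi|\le\frac12$. Such a map satisfies
$$\phi(u)=\phi(-1)+\int_{-1}^1\phi'(t)\,\mathbb 1\{u>t\}\,dt.$$
Let $\hat{\mathbb E}_a$ be the empirical expectation and $W=(1\pm Y)/2$. Then
$$\sup_f|(\hat{\mathbb E}_a-\mathbb E_a)[Wf]|\le\tfrac12|(\hat{\mathbb E}_a-\mathbb E_a)W|+\int_{-1}^1\big|(\hat{\mathbb E}_a-\mathbb E_a)[W\mathbb 1\{\hat Y>t\}]\big|\,dt.$$
A variable in $[0,1]$ has variance at most $1/4$, so the right side has expectation at most $5/(4\sqrt n)$. Summing over both groups and both signs gives $\mathbb E|\hat J-J|\le5/\sqrt n$. Also $\mathbb E|\hat\gamma_2-\gamma_2|\le1/\sqrt n$. Hence $\mathbb E|\hat U-U|\le21/\sqrt n$.

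Replacing one sample changes $\hat\gamma_2$ by at most $1/n$ and, by (6), changes $\hat J$ by at most $1/n$. It thus changes $|\hat U-U|$ by at most $5/n$. By McDiarmid's inequality for the $2n$ samples, $|\hat U-U|$ exceeds its mean by more than $t$ with probability at most $\exp(-nt^2/25)$. Taking $t=5\sqrt{\log(1/\beta)/n}$ proves the claim. ∎
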